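# Self-coverings and the limits of pairwise identifiability for hidden random walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random walk on a compact domain $K\subset\mathbb R^m$, whose step density is known up to a scale $a_\star$, is observed through an unknown one-to-one function $f_\star$ and Gaussian noise. For an embedding $f_\star$ and a domain homeomorphic to a convex set, Dumont and Le Corff showed that the law of two consecutive observations identifies $(f_\star,a_\star)$ among $\mathcal C^1$ candidates, up to isometry. This paper determines how far the topological assumption can be relaxed. For connected domains with smooth boundary, the conclusion holds for all step densities and all domains of a given diffeomorphism type if and only if this type is not a nontrivial covering of itself. In the plane, the annulus is the only exception. The counterexamples use polynomial step densities and a large $a_\star$, and can be chosen so that the penalized pairwise likelihood estimator is inconsistent.

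For Gaussian steps, topology plays no role but regularity does. On every domain, a bi-Lipschitz $f_\star$ is identified by pairs among $W^{1,m}$ candidates, and is not identified among Borel candidates. Finally, the true scale is always the largest one compatible with the law of a pair. This yields an estimator which is consistent in measure for every continuous one-to-one $f_\star$, whatever the topology of $K$.

## 1 Introduction

In a hidden Markov model, a Markov chain $\{X_k\}_{k\ge0}$ is accessible only through conditionally independent measurements $\{Y_k\}_{k\ge0}$. In the model studied here, the chain is a random walk confined to a compact set $K\subset\mathbb R^m$, with steps of unknown scale $a_\star$, and $Y_k=f_\star(X_k)+\epsilon_k$ for an unknown function $f_\star$. The model was introduced in [6] for indoor localization, where $K$ is a floor plan and $f_\star$ is a map of radio signal strengths.

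The main theorem of [6] concerns an embedding $f_\star$ of a Lipschitz domain homeomorphic to a convex set. It states that a $\mathcal C^1$ function $f$ and a scale $b$ reproduce the law of $(Y_0,Y_1)$ only if $b=a_\star$ and $f$ is $f_\star$ composed with an isometry. The candidate $f$ is not assumed to be one-to-one, which matters because the estimator of [6] is a maximizer over a whole Sobolev space. The later version [7] allows any simply connected domain. To our knowledge, it was not known whether an assumption on the topology of $K$, or on the regularity of $f$, is needed at all.

Other identifiability results concern finite state spaces [10], the law of the noiseless signal under unknown noise [11], or one-to-one mixing functions in nonlinear independent component analysis [12]. Coverings appear as indistinguishable environments for a deterministic robot in [18], where they commute with the dynamics. No such commutation is available here, since both walks are governed by the Euclidean distance on the same set. The problem is also related to the non-interactive simulation of one joint law from another [5, 14]. There, any number of copies of the source and a small error are allowed, whereas we need an exact identity from one pair and one function.

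The main result of this paper is that, for smooth domains, the exact topological condition is the absence of a self-covering. If a domain covers itself, we give it a new shape $K$ and construct a smooth map $\phi:K\to K$ which turns two consecutive states of one walk into two consecutive states of a walk with larger steps. The function $f_\star\circ\phi$ may have a smaller Sobolev norm than $f_\star$, and the estimator of [6] then selects a wrong scale and a wrong function.

For the Gaussian steps used in the experiments of [6], we prove identifiability among $W^{1,m}$ candidates with no topological assumption. We also show that every small enough scale is compatible with the law of a pair once $f$ may be Borel. All these counterexamples concern pairs: the law of three consecutive observations detects them. They also all have $b<a_\star$, and we use this to build a consistent estimator from pairs.

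Section 2 sets up the model. The results on identifiability are stated in Section 3.1 and those on estimation in Section 3.2. Section 4 gives examples. The intermediate results are proved in Section 5 and in the appendix.

## 2 Model and definitions

Let $q$ be a known function on $\mathbb R_+$ which is positive, continuous and strictly monotone. For $0<b\le\infty$ and $x,x'\in K$, set
$$k_b(x,x')=q\Big(\frac{\|x-x'\|}{b}\Big),\qquad \pi_b=\frac{k_b}{\iint_{K^2}k_b},$$
$$\nu_b(x)=\int_K\pi_b(x,x')\,dx',\qquad r_b(x,x')=\frac{\pi_b(x,x')}{\nu_b(x)\nu_b(x')}.$$
These functions are positive and jointly continuous in all variables, including $b$. Densities are identified with the measures they define. The *walk of scale $b$* is the stationary reversible chain whose consecutive states have density $\pi_b$. Its transition operator is denoted by $Q_b$. The following assumptions hold throughout.

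**H1** $\{X_k\}$ is the walk of scale $a_\star<\infty$ and $Y_k=f_\star(X_k)+\epsilon_k$. The $\epsilon_k$ are i.i.d. $\mathcal N(0,\sigma^2I_\ell)$, independent of the walk, and $\sigma>0$ is known.

**H2** $K$ is compact, is the closure of its nonempty interior, and has a boundary of measure zero.

**H3** $f_\star:K\to\mathbb R^\ell$ is continuous and one-to-one.

For a Borel function $f:K\to\mathbb R^\ell$, let $p_{f,b}$ be the density of $(Y_0,Y_1)$ under the parameters $(f,b)$, and let $p_\star=p_{f_\star,a_\star}$. We call $(f,b)$ a *match* if $p_{f,b}=p_\star$. A match is *trivial* if $b=a_\star$ and $f=f_\star\circ\iota$ a.e. for some $\iota$ in the set $\mathcal I$ of isometries of $K$.

The characteristic function of the noise does not vanish. Hence $(f,b)$ is a match if and only if $f=f_\star\circ\phi$ a.e. for a Borel map $\phi:K\to K$ such that
$$\phi\times\phi\ \text{ maps }\ \pi_b\ \text{ to }\ \pi_{a_\star}.\tag{1}$$

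We also need a randomized form of (1). For $a<\infty$, a *$(b,a)$-link* is the law $\gamma$ of a pair $(X,Z)\in K^2$ such that $X\sim\nu_b$ and, for all continuous $g,g'$,
$$\iint r_b(x,x')\,g(z)g'(z')\,\gamma(dx,dz)\,\gamma(dx',dz')=\iint g(z)g'(z')\,\pi_a(z,z')\,dz\,dz'.\tag{2}$$
Then $Z\sim\nu_a$. If $\kappa_z$ is the law of $X$ given $Z=z$, then
$$\iint r_b\,d\kappa_z\,d\kappa_{z'}=r_a(z,z')\quad\text{for a.e. }(z,z').\tag{3}$$
Links form a weakly closed set, and (1) means that the law of $(X,\phi(X))$ is a $(b,a_\star)$-link.

A *smooth domain* is a compact connected $m$-dimensional $\mathcal C^\infty$ submanifold with boundary of $\mathbb R^m$. Coverings are always local diffeomorphisms. A smooth domain *covers itself* if it admits a $\mathcal C^\infty$ covering onto itself of degree at least two. For a covering $\theta$ with absolute Jacobian $J_\theta$, the image of $\beta(x)dx$ has density
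$$\theta_\#\beta(z)=\sum_{\theta(x)=z}\beta(x)/J_\theta(x).$$

*Remark 2.1.* For a symmetric bilinear form $B$ and a vector $w$ with $B(w,w)\neq0$, the map $S_wv=2B(v,w)w/B(w,w)-v$ is an involution which preserves $B$. If $B(u,u)=B(u',u')=1$ and $B(u,u')>-1$, then $S_{u+u'}u=u'$.

## 3 Main results

### 3.1 Identifiability

The first result describes what holds with no further assumption.

**Theorem 3.1.** *Every match $(f,b)$ satisfies $b\le a_\star$. It is trivial if $b=a_\star$ or if $f$ is one-to-one.*

It follows from the next lemma. The first part of the lemma is the monotonicity of Birkhoff's projective diameter [2].

**Lemma 3.2.** *If a $(b,a)$-link exists, then $b\le a$. Under an $(a,a)$-link, $Z=\iota(X)$ a.s. for some $\iota\in\mathcal I$.*

*Proof.* The ratio $R(b)=\max k_b/\min k_b$ is strictly decreasing in $b$. The factors $\nu_b$ cancel in cross ratios, so
$$r_b(x_1,x_1')\,r_b(x_2,x_2')\le R(b)^2\,r_b(x_1,x_2')\,r_b(x_2,x_1').$$
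Integrate against $\kappa_{z_1}\otimes\kappa_{z_2}\otimes\kappa_{z_1'}\otimes\kappa_{z_2'}$. By (3), $r_a$ satisfies the same inequality a.e., hence everywhere by continuity and H2. Take $z_1,z_2$ at maximal distance, and let $z_1',z_2'$ be the same two points in either order. This gives $R(a)\le R(b)$, that is, $b\le a$.

Suppose $b=a$, and let $(X',Z')$ be an independent copy of $(X,Z)$. By (3), $r_a(Z,Z')$ is a conditional expectation of $r_a(X,X')$. These variables have the same law, so they are a.s. equal. Thus $r_a(x,x')=r_a(z,z')$ whenever $(x,z)$ and $(x',z')$ lie in the support of $\gamma$.

Taking the two points equal gives $\nu_a(x)=\nu_a(z)$. Since $q$ is one-to-one, it follows that $\|x-x'\|=\|z-z'\|$. Both projections of the support equal $K$, so it is the graph of an isometry. ∎

*Proof of Theorem 3.1.* Only the last claim remains. If $f$ is one-to-one, the map $\phi$ in (1) has a Borel inverse on a set of full measure. This inverse defines an $(a_\star,b)$-link, so $a_\star\le b$. ∎

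A nontrivial match is therefore a walk with smaller steps, seen through a many-to-one function. The main theorem says when this function can be smooth.

**Theorem 3.3.** *Let $K_0\subset\mathbb R^m$ be a smooth domain.*

*(i) Assume that $K_0$ does not cover itself. Let $K$ be a smooth domain diffeomorphic to $K_0$ and let $f_\star$ be a $\mathcal C^1$ embedding. Then, for all $q$ and $a_\star$, every match with $f\in\mathcal C^1$ is trivial.*

*(ii) Assume that $K_0$ covers itself and that $q$ agrees with an even polynomial on some interval $[0,t_0]$, $t_0>0$. Then there is a smooth domain $K\subset\mathbb R^m$ diffeomorphic to $K_0$ with the following property. For every large enough $a_\star$, there is a $\mathcal C^\infty$ covering $\phi:K\to K$ such that $(f_\star\circ\phi,1)$ is a match for every $f_\star$.*

*Proof.* The three lemmas below are proved in Section 5.1. The reduction to coverings is due to [6]. We reprove it because boundary points need a separate argument.

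**Lemma 3.4.** *If $K$ is a smooth domain and a $\mathcal C^1$ map $\phi:K\to K$ sends $\nu_b$ to $\nu_a$, then $\phi$ is a covering.*

In (i), the map $\phi=f_\star^{-1}\circ f$ is $\mathcal C^1$, hence a covering. Pulling back the smooth structure by $\phi$ gives a smooth covering of the same degree. Its total space is $\mathcal C^1$-diffeomorphic to $K$, hence $\mathcal C^\infty$-diffeomorphic to $K$ [13, Chapter 2]. The degree is therefore one, and Theorem 3.1 applies.

For (ii), we use a version of Moser's theorem [15] for several densities at once. Measurable simultaneous transport is studied in [17]. A family is called smooth if it is jointly $\mathcal C^\infty$ in the point and in a parameter $t$ close to $0$.

**Lemma 3.5.** *Let $\theta$ be a $\mathcal C^\infty$ self-covering of a smooth domain $K$. Let $F_t,G_t:K\to\mathbb R^d$ be smooth families with $\theta_\#F_0=G_0$ and $\int_KF_t=\int_KG_t$. Assume that the values of $F_0$ on each fibre of $\theta$ span $\mathbb R^d$. Then there is a smooth family of coverings $\theta_t$, with $\theta_0=\theta$, such that $(\theta_t)_\#F_t=G_t$ for small $t$. The values of $F_t$ on each fibre of $\theta_t$ span $\mathbb R^d$.*

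Let $\Omega=(-\delta,\delta)^m$ have diameter at most $t_0$. Let $F:\mathbb R^m\to\mathbb R^d$ list the monomials whose degree is at most that of the polynomial. There is a symmetric bilinear form $B$ such that
$$q(\|x-x'\|)=B(F(x),F(x')),\qquad x,x'\in\Omega.\tag{4}$$
A $\mathcal C^\infty$ self-covering $\phi_0$ of $K\subset\Omega$ is *balanced* if $(\phi_0)_\#F$ is constant and the values of $F$ on each fibre span $\mathbb R^d$. By (4), such a map makes two consecutive states of the walk of scale $1$ independent.

**Lemma 3.6.** *If $K_0$ covers itself, some smooth domain $K\subset\Omega$ diffeomorphic to $K_0$ has a balanced covering.*

We now deform an arbitrary balanced covering $\phi_0$. Let $e$ and $e_t$ be the averages over $z\in K$ of $F(z)$ and $F(tz)$. Then $(\phi_0)_\#F=e$. By (4), the numbers $B(e,e)$, $B(e_t,e_t)$ and $B(e,e_t)$ are positive for $|t|\le1$. Set
$$u=\frac{e}{B(e,e)^{1/2}},\qquad u_t=\frac{e_t}{B(e_t,e_t)^{1/2}},\qquad c_t=\frac{B(e,e)}{B(e_t,e_t)},$$
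$$G_t(z)=c_t^{1/2}S_{u+u_t}F(tz).$$
By Remark 2.1, $G_t$ has average $e$. In particular $G_0\equiv e$. Lemma 3.5, with $F_t=F$, gives a smooth family of coverings $\phi_t$ such that $(\phi_t)_\#F=G_t$. For small $t>0$, the image of $k_1(x,x')\,dx\,dx'$ under $\phi_t\times\phi_t$ has density
$$B(G_t(z),G_t(z'))=c_tB(F(tz),F(tz'))=c_t\,k_{1/t}(z,z').$$
After normalization, this is (1) with $b=1$ and $a_\star=1/t$. ∎

The Gaussian kernel behaves differently. The next theorem needs no assumption on $K$ beyond H2.

**Theorem 3.7.** *Let $q(t)=e^{-t^2/2}$.*

*(i) If $f_\star$ is bi-Lipschitz, every match with $f\in W^{1,m}$ on the interior of $K$ is trivial.*

*(ii) There is $b_0=b_0(K,a_\star)>0$ such that, for every $b\le b_0$, some bounded Borel function $f$ makes $(f,b)$ a match.*

*(iii) A Borel match which also reproduces the law of $(Y_0,Y_1,Y_2)$ is trivial.*

*Proof.* We use three propositions on the Gaussian kernel, proved in Sections 5.2 to 5.4.

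**Proposition 3.8.** *Consider a $(b,a)$-link. If $\kappa_z$ has finite support for $z$ in a set of positive measure, then $\kappa_z$ is a point mass for a.e. $z$.*

For the link of a map $\phi$, the conclusion means that $\phi$ is one-to-one outside a null set. The match is then trivial, as in the proof of Theorem 3.1.

In (i), there is a set $K'$ of full measure which is a countable disjoint union of Borel sets on which $f$ is Lipschitz [9, Section 6.6]. By the area formula [9, Section 3.3],
$$\int\#\{x\in K':f(x)=y\}\,\mathcal H^m(dy)=\int_{K'}J_f<\infty.$$
Since $f_\star^{-1}$ is Lipschitz, the set $K'\cap\phi^{-1}(z)$ is finite for a.e. $z$. It carries $\kappa_z$, which proves (i).

In (iii), let $g$ be bounded and write $a=a_\star$. Consider $Q_b(g\circ\phi)$ and $(Q_ag)\circ\phi$ in $L^2(\nu_b)$. By reversibility and the equality of the laws of triples, their squared norms and their inner product all equal $\mathbb E[g(X_0)g(X_2)]$. Therefore
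$$Q_b(g\circ\phi)=(Q_ag)\circ\phi\quad\text{a.e.}\tag{5}$$
Let $g_0,\dots,g_m$ be the indicators of small balls around affinely independent interior points $y_0,\dots,y_m$. On $\mathbb R^m$, the gradient of $\ln(Q_ag_i/Q_ag_0)$ is uniformly close to $(y_i-y_0)/a^2$. These $m$ functions thus form a bi-Lipschitz map. By (5), its composition with $\phi$ agrees a.e. with a smooth map. Hence $\phi$ is Lipschitz on a set of full measure, and the area formula applies again.

For (ii), set $\langle u,v\rangle=\iint u(x)v(x')\pi_b(x,x')\,dx\,dx'$. Let $\mathcal P$ be the set of continuous maps $z\mapsto P_z$ from $K$ to $L^\infty(K)$ which are bounded below by a positive constant and satisfy
$$\int_KP_z\,\nu_a(z)\,dz=1,\qquad\langle P_z,P_{z'}\rangle=r_a(z,z').$$
Each $P\in\mathcal P$ defines a $(b,a)$-link $\gamma_P=P_z(x)\nu_b(x)\nu_a(z)\,dx\,dz$.

**Proposition 3.9.** *For every $a$, the set $\mathcal P$ is nonempty for all small enough $b$.*

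**Proposition 3.10.** *If $\mathcal P$ is nonempty, there is a $(b,a)$-link under which $Z$ is a function of $X$.*

Together they give (1), which proves (ii). ∎

### 3.2 Convergence results

Let $1<p<\infty$, let $s>m/p+1$ be an integer, and set $I(f)=\|f\|_{W^{s,p}}^{v+1}$ with $v>2\ell$. The estimator $(\widehat f_n,\widehat a_n)$ of [6] maximizes
$$\frac1n\sum_{k=0}^{n-1}\ln p_{f,a}(Y_{2k},Y_{2k+1})-\lambda_n^2I(f)$$
over $f\in W^{s,p}$ and $a\in[a_-,\infty]$, where $\lambda_n\to0$ and $\lambda_n^2\sqrt n\to\infty$. The next example satisfies every assumption of the consistency theorem [6, Theorem 3.7] except the topological one.

**Theorem 3.11.** *Let $K_0$ and $q$ be as in Theorem 3.3(ii), with $\ell\ge m+1$ and $0<a_-\le1$. There are a smooth domain $K$ diffeomorphic to $K_0$, a scale $a_\star>1$, a $\mathcal C^\infty$ embedding $f_\star$ and $c>0$ such that, with probability tending to one,*
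$$\widehat a_n\le a_\star-c\qquad\text{and}\qquad\inf_{\iota\in\mathcal I}\|\widehat f_n-f_\star\circ\iota\|_\infty\ge c.$$

*Proof.* We first find a match $(f_1,1)$ such that
$$\|f_1\|_{W^{s,p}}<\inf_{\iota\in\mathcal I}\|f_\star\circ\iota\|_{W^{s,p}}.\tag{6}$$
Take $K$ and a balanced covering $\theta$ from Lemma 3.6, and an interior point $z^0$. For $0<\eta<1$, there is a volume preserving diffeomorphism $\tau$ of $K$ which fixes $z^0$ and has derivative $\mathrm{diag}(\eta,1/\eta,1,\dots,1)$ there. It is obtained from the Hamiltonian flow, in the first two variables, of a cutoff of $(z_1-z_1^0)(z_2-z_2^0)$.

The covering $\phi_0=\tau\circ\theta$ is balanced. With $C$ independent of $\eta$, we have $(\phi_0)_\#1\le C$, and the first coordinate of $\phi_0$ has gradient at most $C\eta$ on the preimage of some neighbourhood of $z^0$. Let $\chi\not\equiv0$ be smooth and supported in this neighbourhood, and set
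$$f^L(z)=(z,\ \chi(z)\cos Lz_1,\ 0,\dots,0).$$
This is an embedding. Isometries of $K$ are restrictions of Euclidean isometries, so they change the Sobolev norm by a bounded factor. Hence, with positive constants independent of $\eta$ and $\chi$,
$$\liminf_{L\to\infty}L^{-s}\inf_{\iota}\|f^L\circ\iota\|_{W^{s,p}}\ge c'\|\chi\|_p,\qquad\limsup_{L\to\infty}L^{-s}\|f^L\circ\phi_0\|_{W^{s,p}}\le C'\eta^s\|\chi\|_p.$$
Choose $\eta$ small, then $L$ large, and set $f_\star=f^L$. The coverings $\phi_t$ in the proof of Theorem 3.3 tend to $\phi_0$ in $\mathcal C^\infty$. Thus (6) holds with $f_1=f_\star\circ\phi_t$ and $a_\star=1/t$ for small $t>0$.

Let $\mathbb P_n$ be the empirical law of the $n$ pairs, $\mathbb P_\star$ their true law, and $g_{f,a}=\frac12\ln\frac{p_{f,a}+p_\star}{2p_\star}$. By [7, Theorem 3.1 and Proposition 3.2], $p_{\widehat f_n,\widehat a_n}\to p_\star$ in Hellinger distance in probability, and
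$$\sup_{f,a}\frac{|\int g_{f,a}\,d(\mathbb P_n-\mathbb P_\star)|}{1\vee I(f)}=O_{\mathbb P}(n^{-1/2}).$$
These results involve no topological assumption. They apply because the walk satisfies Doeblin's condition, the densities $\pi_a$, $a\ge a_-$, are uniformly bounded above and below, and $\|f\|_\infty\le CI(f)^{1/(v+1)}$ with $v+1>2\ell$.

By concavity, $\ln(p_{f,a}/p_\star)\le4g_{f,a}$ and $\int g_{f,a}\,d\mathbb P_\star\le0$. Comparing the criterion at the estimator and at $(f_1,1)$ gives
$$\lambda_n^2\big(I(\widehat f_n)-I(f_1)\big)\le O_{\mathbb P}(n^{-1/2})\,(1\vee I(\widehat f_n)).$$
Hence $I(\widehat f_n)\le I(f_1)+o_{\mathbb P}(1)$.

Fix $M$ strictly between the two sides of (6). With probability tending to one, the estimator lies in $\{\|f\|_{W^{s,p}}\le M\}\times[a_-,\infty]$. This set is compact when functions carry the uniform norm, and the Hellinger distance to $p_\star$ is continuous on it. The estimator therefore approaches the compact subset of matches. On that subset, $f$ differs from every $f_\star\circ\iota$ by (6), and so $b<a_\star$ by Theorem 3.1. Compactness provides $c$. ∎

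Theorem 3.1 suggests selecting the largest scale which fits the data. Let $\Delta_n(f,b)$ be the distance in $L^2(e^{-\|\xi\|^2}d\xi)$ between the characteristic functions of $\mathbb P_n$ and $p_{f,b}$. Among Borel $f$ and $b<\infty$ with $\Delta_n(f,b)<n^{-1/4}$, choose $(\widetilde f_n,\widetilde a_n)$ maximizing $\arctan b$ up to $1/n$. If there is no such pair, choose any fixed value. Since $\Delta_n$ is continuous for convergence in measure, the choice can be made measurably in a countable dense family.

**Theorem 3.12.** *Under H1–3 alone, $\widetilde a_n\to a_\star$ and $\inf_{\iota\in\mathcal I}\int_K\|\widetilde f_n-f_\star\circ\iota\|\wedge1\to0$ in probability.*

*Proof.* Doeblin's condition gives $\mathbb E\,\Delta_n(f_\star,a_\star)^2=O(1/n)$. The true parameter is therefore eligible with probability tending to one. It suffices to consider a deterministic sequence $(f_n,b_n)$, with $\liminf b_n\ge a_\star$, whose characteristic functions converge in the weighted $L^2$ norm to that of $p_\star$, and to prove the conclusion along a subsequence.

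Along a subsequence, $b_n\to b\in[a_\star,\infty]$ and the characteristic functions converge a.e. Dividing by that of the noise shows that the noiseless pairs converge in law to $(f_\star(X_0),f_\star(X_1))$. The laws of $(X,f_n(X))$, with $X\sim\nu_{b_n}$, are then tight. Any limit is carried by $K\times f_\star(K)$, so it is the law of a pair $(X,f_\star(Z))$.

Since $r_{b_n}\to r_b$ uniformly, the law of $(X,Z)$ satisfies (2) with $a=a_\star$. Lemma 3.2 gives $b=a_\star$ and $Z=\iota(X)$. Testing the weak convergence against $(x,y)\mapsto\|y-f_\star(\iota(x))\|\wedge1$ concludes the proof. ∎

## 4 Examples

**Floor plans.** A self-covering of degree $N$ forces the Euler characteristic to equal $N$ times itself. A smooth planar domain with $g$ holes has characteristic $1-g$, and the annulus covers itself. By Theorem 3.3, identifiability among $\mathcal C^1$ candidates holds whenever $g\ne1$, and fails for some domain with $g=1$. The kernel may be taken equal to $2-t^2$ on $[0,1]$.

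**Dimension three.** The criterion cannot be read from homology. The exterior of the trefoil knot is the mapping torus of a map of order six, so its sevenfold cyclic covering is diffeomorphic to itself. The exterior of the figure-eight knot has the same homology. It does not cover itself, because its hyperbolic volume is a topological invariant which a covering multiplies by its degree. Both embed in $\mathbb R^3$.

**Lipschitz candidates.** Theorem 3.7(i) does not extend to all kernels, even on $K=[0,1]$. Let $q(t)=2-t$ on $[0,1]$, and let $\phi$ be the zigzag with inverse branches $\psi_1=z/3$, $\psi_2=(2-z)/3$ and $\psi_3=(2+z)/3$. Then
$$\sum_{i,j}q(|\psi_i(z)-\psi_j(z')|)=\tfrac{46}3-|z-z'|,$$
so (1) holds with $b=1$ and $a_\star=23/3$.

**Triples.** The matches of Theorem 3.3(ii) do not reproduce the law of a triple. Otherwise (5) would hold. The operators $Q_1$ and $Q_{a_\star}$ both have the rank of $B$, so every function in the range of $Q_1$ would be constant on the fibres of $\phi$. Two distinct points of a fibre would satisfy $r_1(x,\cdot)=r_1(x',\cdot)$, which forces $q(\|x-x'\|)=q(0)$, a contradiction.

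## 5 Proofs

### 5.1 Coverings

*Proof of Lemma 3.4.* The image of $\phi$ is compact and has full measure, so $\phi$ is onto. If $D\phi(x)$ were singular, the image of $K\cap B(x,\varepsilon)$ would have volume $o(\varepsilon^m)$, while its preimage has volume at least $c\varepsilon^m$. This is impossible. Thus $\phi$ extends to a diffeomorphism near each point, has finite fibres, and maps interior points to interior points.

Fix $z\in K$. On a small ball $O$ around $z$, let $\psi_1,\dots,\psi_N$ be the local inverses through the points of its fibre. Set $D_i=\{z'\in O:\psi_i(z')\in K\}\subset K$. Then
$$\nu_a=\sum_iw_i\mathbf 1_{D_i}\quad\text{a.e. on }O\cap K,\qquad w_i=(\nu_b\circ\psi_i)J_{\psi_i},$$
where $\nu_b$ is extended to a positive continuous function.

Suppose $z\in\partial K$. Each $D_i$ has a $\mathcal C^1$ boundary through $z$ and lies in $K$, so it has the same inner normal as $K$ at $z$. The $D_i$ therefore share a small open cone with vertex $z$, and $\nu_a(z)=\sum_iw_i(z)$. After shrinking $O$, we have $\nu_a>\sum_{i\ne j}w_i$ on $O\cap K$ for every $j$. Hence $D_j$ has full measure in $O\cap K$. Being relatively closed, it equals $O\cap K$.

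So boundary points are evenly covered, and $\phi^{-1}(\partial K)$ is open and closed in $\partial K$. It is a union of components of $\partial K$ which maps onto $\partial K$. There are finitely many components, so it contains them all. Interior points thus have only interior preimages, and are evenly covered too. ∎

*Proof of Lemma 3.5.* For a diffeomorphism $h$ of $K$, write $h^*\beta=(\beta\circ h)J_h$. We construct a smooth family of diffeomorphisms with $h_0=\mathrm{id}$ and $\theta_\#(h_t^*F_t)=G_t$. Then $\theta_t=\theta\circ h_t^{-1}$ works, and the spanning property persists by compactness.

The error $E_t=G_t-\theta_\#F_t$ has integral zero, and $E_0=0$. Solving the Neumann problem writes each coordinate of $E_t$ as $\operatorname{div}W_t$, where $W_t$ is a smooth family of fields tangent to $\partial K$ and $W_0=0$. Let $\rho$ be a smooth defining function of $K$. For a tangent field $W$, the quotient $g=W\cdot\nabla\rho/\rho$ is smooth, and
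$$(\rho^2+\|\nabla\rho\|^2)W=\sum_i(\rho W_i+g\,\partial_i\rho)\,\rho\,\mathbf e_i+\sum_{i,j}W_i\,\partial_j\rho\,(\partial_j\rho\,\mathbf e_i-\partial_i\rho\,\mathbf e_j).$$
Hence $E_t$ is a finite sum of terms $\operatorname{div}(u_tV)$, where $V$ is a fixed tangent field and $u_t$ is a smooth $\mathbb R^d$-valued family with $u_0=0$.

We correct these terms one after the other. It suffices, given a smooth family $\beta_t$ with $\beta_0=F_0$, to find a smooth family $h_t$ with $h_0=\mathrm{id}$ and
$$\theta_\#(h_t^*\beta_t)=\theta_\#\beta_t+\operatorname{div}(u_tV).\tag{7}$$
Let $\Phi^\varsigma$ be the flow of the lifted field $\widetilde V=(D\theta)^{-1}V\circ\theta$, and set
$$A_t(x,T)=\int_0^T\big((\Phi^\varsigma)^*\beta_t\big)(x)\,d\varsigma.$$
If a smooth function $T$ is small in $\mathcal C^1$, then $h(x)=\Phi^{T(x)}(x)$ is a diffeomorphism of $K$, and
$$h^*\beta_t=\beta_t+\operatorname{div}\big(A_t(\cdot,T(\cdot))\,\widetilde V\big).$$
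Indeed, this identity between densities is invariant under changes of coordinates. In flow coordinates, where $\widetilde V=\partial_1$, it is the formula for $\partial_1\int_{x_1}^{x_1+T(x)}\beta_t(y,x_2,\dots,x_m)\,dy$. It is trivial where $\widetilde V$ vanishes locally, and extends to $K$ by continuity.

Moreover $\theta_\#\operatorname{div}(A\widetilde V)=\operatorname{div}((\theta_\#A)V)$. Take $T(x)=F_0(x)\cdot\xi(\theta(x))$ with $\xi:K\to\mathbb R^d$. Then (7) holds as soon as
$$\sum_{\theta(x)=z}\frac{A_t\big(x,F_0(x)\cdot\xi(z)\big)}{J_\theta(x)}=u_t(z)\quad\text{for all }z.$$
For each $z$, this is a system of $d$ equations in $d$ unknowns, solved by $\xi=0$ at $t=0$. Its derivative there is $\sum_{\theta(x)=z}F_0(x)F_0(x)^T/J_\theta(x)$, which is invertible by assumption. The implicit function theorem and the compactness of $K$ give a smooth solution $\xi_t$ with $\xi_0=0$. ∎

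*Proof of Lemma 3.6.* An interval does not cover itself, so $m\ge2$. Choose $x^1,\dots,x^d\in\Omega$, with distinct first coordinates, such that the $F(x^j)$ form a basis. Choose a smooth curve $\Gamma(y)=(y,\Gamma_\perp(y))$, $|y|\le\delta$, through these points, with $\Gamma_\perp$ taking values in $(-\delta,\delta)^{m-1}$. Set $\bar F=\sum_jF(x^j)$. There are disjoint open intervals $I_j\ni x_1^j$ such that, for all $y_j\in I_j$, the $F(\Gamma(y_j))$ form a basis in which $\bar F$ has positive coordinates.

*Step 1: spreading the fibres.* After a similarity, $K_0\subset\Omega$. Cover $K_0$ by sets $U_1,\dots,U_M$, each the image of a closed ball or half-ball under a chart. Take them so small that any two which meet lie in a common simply connected open subset of $K_0$. By iterating a self-covering, we obtain one of degree at least $dM$.

A sheet over one $U_i$ meets at most one sheet over any given $U_{i'}$. We can therefore choose, one at a time, sheets $D_{i1},\dots,D_{id}$ over each $U_i$ so that all $dM$ sheets are disjoint.

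Each sheet is a smoothly embedded compact convex set. The flow of a cut-off radial field shrinks it as close to one of its points as we wish, without moving the other sheets. Since $m\ge2$, compactly supported diffeomorphisms of $\Omega$ can send finitely many distinct points to any distinct positions. Hence some diffeomorphism of $\Omega$ sends every $D_{ij}$ into the slab $\{x_1\in I_j\}$. Conjugating by it, we obtain a smooth domain $K_1\subset\Omega$ and a self-covering $\theta$ whose every fibre meets every slab.

*Step 2: weighting the fibres.* Near any $z\in K_1$, select one inverse branch of $\theta$ in each slab, and give the other branches a small positive weight. The selected branches then have unique weights, smooth and positive, for which the weighted sum of $F(\Gamma(x_1))$ over the fibre equals $\bar F$. A partition of unity in $z$ yields a smooth function $\omega>0$ on $K_1$ such that
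$$\theta_\#F_0=\bar F,\qquad F_0(x)=\omega(x)F(\Gamma(x_1)).$$
The values of $F_0$ on each fibre span $\mathbb R^d$.

*Step 3: turning the weights into a shape.* Extend $\omega$ to a smooth positive function on $\mathbb R^m$, and set
$$\Xi_\varepsilon(x)=\Gamma(x_1)+\varepsilon\Big(0,\ \int_0^{x_2}\omega(x_1,y,x_3,\dots,x_m)\,dy,\ x_3,\dots,x_m\Big).$$
For small $\varepsilon>0$, this embeds $K_1$ in $\Omega$ with Jacobian $\varepsilon^{m-1}\omega$. The family $F_\varepsilon=\omega\,(F\circ\Xi_\varepsilon)$ is smooth through $\varepsilon=0$. Apply Lemma 3.5 with $G_\varepsilon$ constant, equal to the average of $F_\varepsilon$. This gives coverings $\theta_\varepsilon$ for which $(\theta_\varepsilon)_\#F_\varepsilon$ is constant.

Fix a small $\varepsilon>0$ and let $K=\Xi_\varepsilon(K_1)$. On a compact connected manifold with boundary, two smooth positive densities of equal mass differ by a diffeomorphism [15, 3]. So there is a diffeomorphism $\tau:K_1\to K$ with constant Jacobian. The covering $\tau\circ\theta_\varepsilon\circ\Xi_\varepsilon^{-1}$ is balanced. ∎

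### 5.2 Proof of Proposition 3.8

By Lemma 3.2, $b<\infty$. Let $\lambda_z(dx)$ be $\nu_a(z)\kappa_z(dx)/\nu_b(x)$ times a constant, chosen so that (3) reads
$$\iint k_b\,d\lambda_z\,d\lambda_{z'}=k_a(z,z')\quad\text{a.e.}\tag{8}$$
Write $k_b(x,x')=\Psi_b(x)\cdot\Psi_b(x')$, where
$$\Psi_b(x)=\Big(\frac{e^{-x\cdot x/2b^2}\,x^\alpha}{b^{|\alpha|}\sqrt{\alpha!}}\Big)_{\alpha\in\mathbb N^m}$$
is an entire function with square-summable values. Set $\Lambda(z)=\int\Psi_b\,d\lambda_z$. By (8), $\|\int g\Lambda\|=\|\int g\Psi_a\|$ for every bounded $g$. Hence $\Lambda=V\Psi_a$ a.e. for a bounded operator $V$. In particular, the moments
$$m_\alpha(z)=\int x^\alpha e^{-\|x\|^2/2b^2}\lambda_z(dx)$$
agree a.e. with entire functions.

Let $E$ be a set of positive measure on which these equalities hold and on which $e^{-\|x\|^2/2b^2}\lambda_z$ has exactly $N$ atoms and no other mass. Fix a density point $z^0\in E$. We recover the atoms as in Prony's method.

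An $N$-atomic measure with atoms $x_i$ is determined among positive measures by its moments of degree at most $2N$, as one sees by integrating $\prod_i\|x-x_i\|^2$ and then Lagrange polynomials. By weak compactness, the atoms and weights at $z$ therefore converge, up to order, to those at $z^0$ as $z\to z^0$ in $E$. By Hermite interpolation, the map from atoms and weights to these moments is an immersion, so it has an analytic local left inverse.

Consequently there are, on a ball $U$ around $z^0$, analytic functions $w_i>0$ and pointwise distinct analytic maps $\psi_i$ such that $\lambda_z=\sum_iw_i(z)\delta_{\psi_i(z)}$ on $E\cap U$. By (8) and analyticity,
$$\sum_{i,j}w_i(z)w_j(z')\,k_b(\psi_i(z),\psi_j(z'))=k_a(z,z')\quad\text{on }U\times U.\tag{9}$$

Dividing by $k_a$ gives an identity $\sum_{i,j}c_i(z)c_j(z')e^{u_{ij}(z,z')}=1$, with analytic $c_i>0$ and
$$u_{ij}(z,z')=\psi_i(z)\cdot\psi_j(z')/b^2-z\cdot z'/a^2.$$
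By Lemma A.1, $D\psi_i(z)^TD\psi_j(z')=(b/a)^2I_m$ for all $i,j,z,z'$. Hence $\psi_i(z)=(b/a)Oz+y_i$, with one orthogonal matrix $O$ and distinct points $y_i$.

Let $L_i$ be a polynomial with $L_i(y_j)=\delta_{ij}$. Integrating $L_i(x-(b/a)Oz)\,e^{-\|x\|^2/2b^2}$ against $\lambda_z$ expresses $w_i(z)e^{-\|\psi_i(z)\|^2/2b^2}$ as a combination of the $m_\alpha(z)$ with polynomial coefficients. So $w_i$ extends to an entire function. With $v_i=O^Ty_i/(ab)$, (9) becomes
$$\sum_{i,j}k_b(y_i,y_j)\,w_i(z)w_j(z')\,e^{-(z-z')\cdot(v_i-v_j)}=1,\qquad z,z'\in\mathbb C^m.$$

Take $z'=\bar z$. The matrix $(k_b(y_i,y_j))$ is positive definite and $|e^{-(z-\bar z)\cdot v_i}|=1$, so the $w_i$ are bounded. By Liouville's theorem they are positive constants. A sum of real exponentials with positive coefficients is constant only if all exponents vanish. Therefore $N=1$.

The entire function $m_0\sum_km_{2\mathbf e_k}-\sum_km_{\mathbf e_k}^2$ thus vanishes on $E$, hence everywhere. By the equality case of the Cauchy–Schwarz inequality, $\lambda_z$ is a point mass for a.e. $z$. ∎

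### 5.3 Proof of Proposition 3.9

By scaling, take $a=1$. Set $(u,v)_b=(2\pi b^2)^{-m/2}\iint_{K^2}u(x)v(x')k_b(x,x')$, with norm $|\cdot|_b$. By Plancherel's theorem, $|u|_b$ increases to $\|u\|_{L^2(K)}$ as $b\downarrow0$.

It suffices to find a continuous family $T_z\in L^\infty(K)$, bounded below by a positive constant, such that $(T_z,T_{z'})_b=k_1(z,z')$ and $\int_KT_z\,dz$ is a constant function $c$. Indeed, $c^2|1|_b^2=\iint k_1$ in that case, so $P_z=T_z/(c\,\nu_1(z))$ belongs to $\mathcal P$. The inner products are correct whenever
$$T_z=e^{-\|z\|^2/2}\sum_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}\,\rho_\alpha\tag{10}$$
with $(\rho_\alpha)$ orthonormal for $(\cdot,\cdot)_b$. We split the sum at a degree $J$.

*The terms of high degree.* There is $C_K$ such that, for $b\le b_1$ and every polynomial $\rho=\sum c_\alpha x^\alpha$ of degree at most $k$,
$$\|\rho\|_\infty\le C(b_1)(C_Kb_1)^k\sqrt{k!}\;|\rho|_b.\tag{11}$$
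To see this, expand $k_{b_1}$ with $\Psi_{b_1}$. For $|\alpha|\le k$,
$$\Big|\int_K\rho\,x^\alpha e^{-\|x\|^2/2b_1^2}\Big|\le C(b_1)\,b_1^{|\alpha|}\sqrt{\alpha!}\,|\rho|_{b_1}\le C'(b_1)\,b_1^k\sqrt{k!}\,|\rho|_b,$$
where we used $k!/\alpha!\ge(k-|\alpha|)!$ and $j!\,b_1^{2j}\ge e^{-1/b_1^2}$. Multiplying by $|c_\alpha|$ and summing gives
$$\|\rho\|_2^2\le C''(b_1)\,b_1^k\sqrt{k!}\,|\rho|_b\sum_\alpha|c_\alpha|.$$
A Legendre expansion on a cube inside $K$ shows that $\sum|c_\alpha|\le C^{k+1}\|\rho\|_2$. Also $\|\rho\|_\infty\le C^k\sum|c_\alpha|$. This proves (11).

Let $R=\max_K\|z\|$. By the Cauchy–Schwarz inequality, $\sum_{|\alpha|=k}|z^\alpha|/\sqrt{\alpha!}\le(\sqrt mR)^k/\sqrt{k!}$. Fix $b_1$ with $\sqrt mRC_Kb_1=1/2$. Suppose that each $\rho_\alpha$ with $|\alpha|>J$ is a polynomial of degree at most $|\alpha|$. By (11), these terms contribute at most $C2^{-J}$ to (10), and the series converges uniformly. Here and below, $C$ depends neither on $J$ nor on $b\le b_1$.

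*The terms of low degree.* Let $H_\alpha$ be the Hermite polynomials, defined by $\sum_\alpha z^\alpha H_\alpha(y)/\alpha!=e^{y\cdot z-\|z\|^2/2}$. The product Gauss–Hermite rule with $J+1$ nodes per axis has positive weights $\omega_y$ and nodes $\|y\|\le C\sqrt J$, and it makes the $H_\alpha/\sqrt{\alpha!}$, $|\alpha|\le J$, orthonormal [16]. Set
$$N(y)=\int_Ke^{y\cdot z-\|z\|^2}dz,\qquad c_0^2=\frac{\sum_y\omega_yN(y)^2}{\mathrm{vol}(K)}.$$
Partition $K$ into cells of volumes $\omega_yN(y)^2/c_0^2$. On the cell of $y$, define
$$\rho_\alpha^0=\frac{c_0}{N(y)}\frac{H_\alpha(y)}{\sqrt{\alpha!}},\qquad T_z^0=\frac{c_0}{N(y)}\,e^{y\cdot z-\|z\|^2}.$$
The $\rho_\alpha^0$ with $|\alpha|\le J$ are orthonormal in $L^2(K)$, and $\int_KT_z^0\,dz=c_0$. The quantities $N(y)$, $c_0$ and $T_z^0$ lie between $e^{-C\sqrt J}$ and $e^{C\sqrt J}$.

The function $T_z^0$ is the series (10) built from all the $\rho_\alpha^0$. By Cauchy's estimate for $\zeta\mapsto e^{\zeta y\cdot z-\zeta^2\|z\|^2/2}$ on $|\zeta|=2$, its terms with $|\alpha|>J$ contribute at most $e^{C\sqrt J}2^{-J}$.

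Orthonormalize $(\rho_\alpha^0)_{|\alpha|\le J}$ for $(\cdot,\cdot)_b$. The resulting $\rho_\alpha$ tend uniformly to $\rho_\alpha^0$ as $b\to0$. Then choose the other $\rho_\alpha$, in order of increasing $|\alpha|$, as unit polynomials of degree at most $|\alpha|$ orthogonal to all earlier functions. A dimension count shows that this is possible. For all $b\le b_0(J)$,
$$\sup_z\|T_z-T_z^0\|_\infty\le e^{C\sqrt J}2^{-J}.$$

*Normalization.* Let $u$ and $u'$ be the unit vectors for $|\cdot|_b$ in the directions of $\int_KT_z\,dz$ and of $1$. Since $|1|_b\ge|1|_{b_1}>0$ and $|\cdot|_b\le C\|\cdot\|_\infty$, we have $\|u-u'\|_\infty\le e^{C\sqrt J}2^{-J}$ for large $J$.

By Remark 2.1, $U=S_{u'}S_{u+u'}$ is an isometry with $Uu=u'$. If $|v|_b=1$, then
$$\|Uv-v\|_\infty=\|S_{u'}(S_{u+u'}-S_{u'})v\|_\infty\le C\|u-u'\|_\infty.$$
The family $UT_z$ thus has the required inner products and a constant integral. It is bounded below by $e^{-C\sqrt J}-e^{C\sqrt J}2^{-J}$, which is positive once $J$ is fixed large enough. ∎

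### 5.4 Proof of Proposition 3.10

Randomization can be removed under finitely many linear constraints [8]. Here there are infinitely many quadratic constraints. We use the Baire category method familiar from differential inclusions [4], and restore the constraints exactly by a Cayley transform.

Let $\mathcal L$ be the weak closure of $\{\gamma_P:P\in\mathcal P\}$, a nonempty compact metrizable set of links. Set
$$D(\gamma)=\inf_g\int\|z-g(x)\|\,\gamma(dx,dz).$$
The infimum is the same over continuous and over bounded Borel maps $g:K\to\mathbb R^m$. Thus $D$ is upper semicontinuous, and it vanishes exactly when $Z$ is a function of $X$. By Baire's theorem, it suffices to show that each open set $\{D<\varepsilon\}$ is dense in $\mathcal L$.

Fix $P\in\mathcal P$ and $0<\eta<1/2$. The span $H$ of the functions $r_a(\cdot,z')$ is dense in $\mathcal C(K)$. Indeed, a measure annihilating $H$ has, after a positive reweighting, a Laplace transform vanishing on an open set.

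Approximate $P_z$ uniformly by $\sum_iP_{z_i}\chi_i(z)$, where $(\chi_i)$ is a fine partition of unity, and then each $\chi_i$ by a positive element of $H$. After rescaling, we obtain positive $h_i\in H$ and nonnegative $\alpha_i\in L^\infty(K)$ such that
$$\int h_i\nu_a=1,\qquad\int\|z-z_i\|\,h_i\nu_a\le\eta,\qquad(1-2\eta)P_z\le\sum_i\alpha_ih_i(z)\le(1-\eta)P_z.$$
In particular $\alpha=\sum_i\alpha_i$ lies in $[1-2\eta,1]$. Since $h_i\in H$, there is $u_i\in L^\infty(K)$ with $h_i(z)=\langle u_i,P_z\rangle$. Integrating in $z$ gives $\langle u_i,1\rangle=1$.

Split $K$ into cells of diameter at most $1/n$. As $\nu_b$ has no atoms, there is a partition $(K_i^n)_i$ of $K$ such that each function
$$\sigma_i^n=\alpha\mathbf 1_{K_i^n}-\alpha_i$$
has $\nu_b$-integral zero on every cell. Then $\sum_i\sigma_i^n=0$ and $\langle\sigma_i^n,1\rangle=0$. By the uniform continuity of $r_b$,
$$\sup_{\|v\|_\infty\le1}|\langle\sigma_i^n,v\rangle|\to0.\tag{12}$$

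Define operators on $L^\infty(K)$ by
$$A_nv=\sum_i\big(\sigma_i^n\langle u_i,v\rangle-u_i\langle\sigma_i^n,v\rangle\big).$$
They are uniformly bounded and skew for $\langle\cdot,\cdot\rangle$, and $A_n1=0$. By (12), $\|A_n^2\|\to0$. For large $n$, the operator
$$U_n=(\mathrm{Id}+\tfrac12A_n)(\mathrm{Id}-\tfrac12A_n)^{-1}=(\mathrm{Id}+\tfrac12A_n)^2(\mathrm{Id}-\tfrac14A_n^2)^{-1}=\mathrm{Id}+A_n+o(1)$$
is therefore well defined. It preserves $\langle\cdot,\cdot\rangle$ and fixes $1$. Uniformly in $z$,
$$P_z^n:=U_nP_z=\Big(P_z-\sum_i\alpha_ih_i(z)\Big)+\alpha\sum_i\mathbf 1_{K_i^n}h_i(z)+o(1)\quad\text{in }L^\infty(K).$$

The first term is at least $\eta\inf P>0$, so $P^n\in\mathcal P$ for large $n$. Since $\sigma_i^n\nu_b\to0$ weakly, $\gamma_{P^n}\to\gamma_P$. Taking $g=z_i$ on $K_i^n$ gives
$$D(\gamma_{P^n})\le2\eta\operatorname{diam}K+\eta+o(1).$$
As $\eta$ is arbitrary, $\{D<\varepsilon\}$ is dense. ∎

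## Appendix A

We use the following case of Ax's theorem [1, Theorem 3]. If $u_1,\dots,u_n$ are real-analytic functions on a ball which are $\mathbb Q$-linearly independent modulo constants, then the field $\mathbb R(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ has transcendence degree at least $n$ over $\mathbb R$.

Let $U$ be a ball. A function on $U\times U$ has *finite rank* if it is a finite sum of products $\alpha(z)\beta(z')$ of real-analytic functions.

**Lemma A.1.** *Let $A_k>0$ and $u_k$ be finitely many functions of finite rank such that $\sum_kA_ke^{u_k}=1$. Then $\partial_{z_i}\partial_{z'_j}u_k=0$ for all $i,j,k$.*

*Proof.* Let $\mathbb F$ be the field of quotients of functions of finite rank. It is stable under differentiation.

Exponentials $e^{v_1},\dots,e^{v_n}$ of functions of finite rank are linearly independent over $\mathbb F$ if none of their pairwise ratios lies in $\mathbb F$. Otherwise, after relabelling, a shortest relation can be written $1+\sum_{k\ge2}B_ke^{v_k-v_1}=0$ with $B_k\in\mathbb F\setminus\{0\}$. Each partial derivative is a shorter relation, so all its terms vanish. Hence $B_2e^{v_2-v_1}$ is constant, a contradiction.

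Group the terms $A_ke^{u_k}$ by the class of $e^{u_k}$ modulo $\mathbb F\setminus\{0\}$. By this independence, the sum over any class other than that of $1$ vanishes. All terms are positive, so there is no such class. Thus $e^u\in\mathbb F$ for each $u=u_k$.

Write $e^u=A/B$ with $A$ and $B$ of finite rank, and choose a ball $U'$ such that $B(\cdot,z')\not\equiv0$ for $z'\in U'$. All the functions $u(\cdot,z')$ and $e^{u(\cdot,z')}$, $z'\in U'$, lie in one finitely generated extension of $\mathbb R$. By Ax's theorem, the $u(\cdot,z')$ span a finite-dimensional $\mathbb Q$-vector space modulo constants, and this space is countable.

For fixed $z^1,z^2$, the continuous function $z'\mapsto u(z^1,z')-u(z^2,z')$ therefore takes countably many values on $U'$, so it is constant. The mixed derivatives vanish on $U\times U'$, and on $U\times U$ by analyticity. ∎
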